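# A bounded number of preconditioner weights makes AOR faster than optimal SOR by any factor for the five-point Poisson equation on fine grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu and Huang introduced a weighted preconditioner $I+\hat S$ for the AOR iterative method and left open the estimation of its optimum parameters. We study this optimum for the five-point Dirichlet problem in the natural ordering, on any bounded plane domain whose boundary has area zero. Without preconditioning, every AOR or SOR method has asymptotic convergence rate $O(h)$, where $h$ is the mesh size. We prove that, for every $R$ and all sufficiently small $h$, the preconditioned AOR method attains the rate $Rh$ with a number of nonzero weights that is bounded independently of $h$. We also bound the powers of the iteration matrix. In exact arithmetic the error can therefore be reduced by any fixed power of $h$ in $o(h^{-1}\log h^{-1})$ steps. The weights are real, depend on $h$, and lie outside the range of the known comparison theorems. We prove that they exist but give no closed formula for them.

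## 1. Introduction

Difference approximations of elliptic equations give large sparse systems
$$A\mathbf x=\mathbf b,\qquad A=I-L-U\in\mathbb R^{n\times n},\tag{1.1}$$
with $L$ strictly lower and $U$ strictly upper triangular. The AOR method of Hadjidimos [6] has the iteration matrix
$$\mathcal L_{rw}=(I-rL)^{-1}[(1-w)I+(w-r)L+wU].\tag{1.2}$$
The choice $w=r$ gives SOR, and $w=r=1$ gives the Gauss–Seidel method.

Many authors have tried to accelerate (1.2) by applying it to $PA\mathbf x=P\mathbf b$ with a very sparse $P$. Gunawardena et al. [5] and Li et al. [11] built $P$ from the superdiagonal of $A$, and Evans et al. [4] used a corner entry. Wu and Huang [16] combined the two and allowed weights $l=(l_1,\dots,l_n)$. Their preconditioner is $P=I+\hat S$, where
$$\hat S=\begin{bmatrix}0&-l_1a_{12}&&\\ &0&\ddots&\\ &&\ddots&-l_{n-1}a_{n-1,n}\\ -l_na_{n1}&&&0\end{bmatrix}.$$
Splitting $PA=\hat D-\hat L-\hat U$ into its diagonal and triangular parts gives
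$$\hat{\mathcal L}_{rw}=I-w(\hat D-r\hat L)^{-1}PA.\tag{1.3}$$
Their paper ends with the problem of estimating the optimum parameters.

The known comparison theorems, given in a general form by Song [14], rest on nonnegativity and take $r,w\le1$. They show that preconditioning helps, but they make no comparison with optimally relaxed SOR. Kohno et al. [8] found experimentally that weights above one can be much better, and Niki et al. [12] sought preconditioned methods faster than SOR. The standard test is the Poisson equation, for which Young's optimal SOR method has a rate $-\log\rho$ of order $h$ [18].

In this paper we show that, for the naturally ordered five-point scheme, **the gain of (1.3) over the best method (1.2) is unbounded as $h\to0$**. Any prescribed gain is obtained by changing a bounded number of equations, each by a multiple of the next one (Theorem 4.6 and Corollary 4.8). We know of no published result of this kind for preconditioners of this form. Deflation [13, 10] also removes slowly converging modes, but it uses projections with full vectors in every step. Here a step costs only $O(1)$ operations more than an ordinary AOR step.

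The main observation is that two consecutive weights, one large and one carefully tuned, act on smooth errors as a feedback controller with memory. A finite group of such pairs realizes a prescribed rational transfer function with simple real poles, and finitely many groups remove all the slow eigenvalues.

Several ideas come from other fields. The logarithmic tuning is that of two-dimensional point interactions [1]. Lemmas 4.3 and 4.4 adapt zero-free interpolation [17] and decentralized stabilization [15, 3]. Lemma 4.1 is a lattice form of the wave method for the spectral function [7]. A related effect, arbitrarily fast decay of a damped string in one dimension, was found by Castro and Cox [2].

## 2. Preliminaries

We write $\rho(\cdot)$ for the spectral radius and $\|\cdot\|$ for the Euclidean norm and its operator norm. We put $\Lambda=\log(1/h)$ and $\mathbf e=(1,0)$. The letters $c,C$ denote positive constants independent of $h$, and $h$ is always small.

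**DEFINITION 2.1.** Let $\Omega\subset\mathbb R^2$ be nonempty, bounded and open, with boundary of area zero. Number the points of $\Omega_h=\{x\in\mathbb Z^2:hx\in\Omega\}$ row by row from the bottom, and from left to right in each row. The *five-point matrix* is $A=I-B$, where $B(x,y)=1/4$ for neighbouring points and $B(x,y)=0$ otherwise.

From now on $A$ is this L-matrix. We call $x$ *interior* if $\operatorname{dist}(hx,\mathbb R^2\setminus\Omega)\ge\delta$, where $\delta\in(0,1)$ is fixed. Constants may depend on $\delta$. Let $\mathbf 1_x$ be the coordinate vector of $x$, and put $G_\zeta=(\zeta I-B)^{-1}$.

**LEMMA 2.2** ([9, Sections 4.4 and 4.6]). *The potential kernel $\mathfrak a$ of simple random walk on $\mathbb Z^2$ is even and satisfies $\mathfrak a(0)=0$, $\mathfrak a(\mathbf e)=1$, $\mathfrak a(2\mathbf e)=4-8/\pi$ and*
$$\mathfrak a(x)=\tfrac2\pi\log|x|+\mathrm{const}+O(|x|^{-2}).$$
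*Moreover $G_1(x,y)=\mathbb E\,\mathfrak a(x^*-y)-\mathfrak a(x-y)$, where $x^*$ is the first point outside $\Omega_h$ of the walk started at $x$.*

For interior $y$, any neighbour $y'$ of $y$ and all $x$, it follows that
$$G_1(x,y)=\tfrac2\pi\Lambda-\mathfrak a(x-y)+O(1),\tag{2.1}$$
$$G_1(x,y')-G_1(x,y)=\mathfrak a(x-y)-\mathfrak a(x-y')+O(h)=O\big((1+|x-y|)^{-1}\big).\tag{2.2}$$
The upper bound in (2.1) holds for all $y$, and $G_1\ge0$. Summing squares gives
$$\|G_1\mathbf 1_y\|\le C/h\ \ (\text{all }y),\qquad \|G_1(\mathbf 1_{y'}-\mathbf 1_y)\|\le C\sqrt\Lambda\ \ (\text{interior }y).\tag{2.3}$$

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $B$. They are symmetric about $0$. Put $\tau_i^h=(1-\mu_i)/h^2$. By (2.3), $\sum_i(\tau_i^h)^{-2}\le C$, so $\tau_i^h\ge c\sqrt i$. Interlacing with a square inside $\Omega$ shows that $\tau_i^h$ is bounded for each fixed $i$.

For $\operatorname{Re}t>0$ we have the Chebyshev expansion
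$$G_{\cosh t}=2\sum_{k\ge1}e^{-kt}\,\mathsf U_{k-1}(B),\qquad \mathsf U_{k-1}(\cos\theta)=\frac{\sin k\theta}{\sin\theta},\qquad\|\mathsf U_{k-1}(B)\|\le k.\tag{2.4}$$
The same expansion holds for the resolvent kernel $G^\infty_\zeta(x-y)$ of the whole lattice. The following formula is classical.

**LEMMA 2.3.** *Let $\operatorname{Re}t>0$, $z=e^{-2t}$ and $c_k=4^{-k}\binom{2k}k$. Then, for $j\ge0$,*
$$G^\infty_{\cosh t}\big((j,j)\big)=2e^{-t}\sum_{k\ge0}c_kc_{k+j}z^{2k+j}.$$

PROOF. Let $t>0$ and $\zeta=\cosh t$. In rotated Fourier variables the left side is the mean of $e^{2ij\theta}/(\zeta-\cos\theta\cos\theta')$. Averaging over $\theta'$ gives $e^{2ij\theta}(\zeta^2-\cos^2\theta)^{-1/2}$. Now use
$$4z(\zeta^2-\cos^2\theta)=(1-ze^{2i\theta})(1-ze^{-2i\theta}),$$
the binomial series and analytic continuation. ∎

## 3. A preconditioned AOR iterative method

A *cell* at an interior point $x$ consists of the two entries
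$$\hat S(x,x+\mathbf e)=\sigma,\qquad \hat S(x+\mathbf e,x+2\mathbf e)=b,\qquad \sigma\ne0,4,\quad b\ne4.$$
These correspond to two consecutive weights $4\sigma$ and $4b$. We let $\hat S$ consist of $N$ cells on disjoint triples of points, each with its own $\sigma$ and $b$. All other weights, including $l_n$, are zero.

Let $L'$ be the part of $L$ that couples points to their left neighbours. Then $\hat D=I-\hat SL'$ is nonsingular and $\hat D-\hat L=I-PL$. Hence $\hat{\mathcal L}_{rr}=I-\hat M^{-1}PA$, where
$$\hat M=r^{-1}\hat D-\hat L=r^{-1}I-PL+(1-r^{-1})\hat SL'.$$

For $\lambda\ne0,1$, put
$$\nu=\sqrt\lambda\ \ (\operatorname{Re}\nu\ge0),\qquad \zeta=\frac{\lambda+r-1}{r\nu},\qquad\varepsilon=\frac{\lambda-1}r,\qquad \eta=\frac{r-1}4.$$
With $\Theta=\operatorname{diag}(\nu^{x_1+x_2})$, Young's similarity reads
$$Z:=(\lambda-1)(r^{-1}I-L)+A=\nu\,\Theta(\zeta I-B)\Theta^{-1}.$$
If $\zeta$ is not an eigenvalue of $B$, direct multiplication gives
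$$\hat M(\lambda I-\hat{\mathcal L}_{rr})=QZ,\qquad Q=I+\hat S-\varepsilon\hat S\,(I-(r-1)L')Z^{-1}.\tag{3.1}$$

The matrix $Q$ differs from $I$ only in the rows $x$ and $x+\mathbf e$ of the cells. Let $X$ be its principal submatrix on these $2N$ indices. In each cell, subtract $\sigma$ times row $x+\mathbf e$ of $X$ from row $x$, and divide the result by $-\sigma\varepsilon$. Then remove the factors $\nu^{x_1+x_2}$ belonging to the base points of the cells by a diagonal similarity.

We obtain a matrix $H$ whose block for the cells at $x$ and $y$ is
$$H(x,y)=\begin{bmatrix}V_{00}-bV_{10}-\delta_{xy}/(\sigma\varepsilon)&V_{01}-bV_{11}\\ -b\varepsilon V_{10}&\delta_{xy}-b\varepsilon V_{11}\end{bmatrix}.\tag{3.2}$$
Here $\sigma,b$ belong to the cell at $x$, and
$$V_{ij}=F_{i+1,j}-\eta F_{ij},\qquad F_{ij}=\nu^{i-j-1}G_\zeta(x+i\mathbf e,y+j\mathbf e).$$
Thus
$$\det\hat M\,\det(\lambda I-\hat{\mathcal L}_{rr})=\nu^n\det(\zeta I-B)\,\det H\prod_{\rm cells}(-\sigma\varepsilon).\tag{3.3}$$

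We shall take $r=2-O(h)$. Put
$$q=(1-b)(1-\eta),\qquad g=b(4-8/\pi-\eta)-1.$$
We say that a cell has *type* $(u,v)$, with $u,v$ real and $v\ne0$, if
$$g=uq,\qquad \sigma=-\frac r{2hqv}.$$
For large $|u|$ these equations determine $b$ and $\sigma$. As $|u|\to\infty$ and $h\to0$,
$$b=1+O(1/|u|),\qquad uq\to\tfrac{11}4-\tfrac8\pi>0.\tag{3.4}$$
The purpose of the definition is the identity
$$g-\frac1{\sigma\varepsilon}=q\Big(u+\frac vp\Big),\qquad\text{where }\lambda=1+2hp.\tag{3.5}$$

## 4. Main results

We begin with five lemmas. The first two describe $G_\zeta$ near $\zeta=1$.

**LEMMA 4.1.** *Let $x,y$ be interior, and let $\zeta=\cosh t$ with $\operatorname{Re}t\ge h$ and $|t|\le1/2$. Then*

1. *$|G_\zeta(x,y)|\le C\Lambda$ and $\|G_\zeta\mathbf 1_x\|^2\le C\Lambda/(|t|\operatorname{Re}t)$;*
2. *$G_\zeta(x,x)=\frac2\pi\log(1/|t|)+O(1)$;*
3. *$G_\zeta(x,y)=O(1)$ if $h|x-y|\ge\delta$.*

PROOF. Define a probability measure $m_x$ on $[0,\pi]$ by $f(B)(x,x)=\int f(\cos\theta)\,dm_x$, and let $m^\infty$ be its analogue for the whole lattice. By Section 2, $\sin\theta\ge ch$ on the support of $m_x$. The measure $m^\infty$ is the distribution of $\arccos\frac12(\cos\theta_1+\cos\theta_2)$ for uniform $\theta_1,\theta_2$. Its density is therefore at most $C\sin\theta$ on $[0,3/2]$ and on $[\pi-3/2,\pi]$. The two measures agree on polynomials in $\cos\theta$ of degree less than $\delta/h$, because walks of such length from $x$ stay in $\Omega_h$.

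Let $k=\lfloor\delta/(2h)\rfloor$ and $\mathcal J(\theta)=\big(\sin(k\theta/2)/(k\sin(\theta/2))\big)^4$. Then $\mathcal J\ge c$ on $[-h,h]$, and $\mathcal J(\theta)\le C(1+|\theta|/h)^{-4}$ for $|\theta|\le\pi+1$. Integrating $\mathcal J(\theta-\phi)+\mathcal J(\theta+\phi)$ against both measures gives
$$m_x[\phi-h,\phi+h]\le Ch(\phi+h)\qquad(0\le\phi\le1).\tag{4.1}$$

Now let $\phi=|\operatorname{Im}t|$. We have
$$|\zeta-\cos\theta|\ge c\,|t+i\theta|\,|t-i\theta|\ge c\,(|t|+\theta)(\operatorname{Re}t+|\theta-\phi|).$$
Summing (4.1) over intervals of length $h$ gives $\int|\zeta-\cos\theta|^{-1}dm_x\le C\Lambda$. Part (1) follows from the Cauchy–Schwarz inequality and from $|\zeta-\cos\theta|\ge c|t|\operatorname{Re}t$.

Take a smooth function $f$ equal to $0$ on $(-\infty,\delta/2]$ and to $1$ on $[\delta,\infty)$. Split (2.4) into a tail, with the factors $f(kh)$, and a head, with the factors $1-f(kh)$. Four summations by parts give
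$$\Big|\sum_kf(kh)e^{-ks}\Big|\le Ch^3|1-e^{-s}|^{-4}\qquad(\operatorname{Re}s>0).$$
Taking $s=t\pm i\theta$, we see that the tail is a function of $B$ whose modulus at $\cos\theta$ is at most
$$\frac{C}{h\sin\theta}\,(1+|\theta-\phi|/h)^{-4}.$$
Both $dm_x/\sin\theta$ and $dm^\infty/\sin\theta$ give mass $O(h)$ to subintervals of $[0,1]$ of length $h$, and both have total mass $O(1/h)$. Hence the tail has bounded entries between interior points, both in $\Omega_h$ and in $\mathbb Z^2$.

The head vanishes when $h|x-y|\ge\delta$, which proves (3). On the diagonal it is the same for $\Omega_h$ and $\mathbb Z^2$, so $G_\zeta(x,x)=G_\zeta^\infty(0)+O(1)$. Part (2) now follows from Lemma 2.3 and $c_k^2=1/(\pi k)+O(k^{-2})$. ∎

**LEMMA 4.2.** *Every sequence $h\to0$ has a subsequence with the following properties. First, $\tau_i^h\to\tau_i\in(0,\infty)$ for each $i$. Second, there are continuous real functions $\psi_i$, orthonormal in $L^2(\Omega)$, such that*
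$$G_{1+h^2\omega}(x,y)-G_1(x,y)\to-\omega\sum_i\frac{\psi_i(\xi)\psi_i(\xi')}{\tau_i(\tau_i+\omega)}$$
*whenever $hx\to\xi\in\Omega$ and $hy\to\xi'\in\Omega$. The convergence is locally uniform in $\omega\notin\{-\tau_i\}$.*

PROOF. Let $\psi_i^h$ be orthogonal real eigenvectors of $B$ of norm $1/h$. They satisfy $\psi_i^h=h^2\tau_i^hG_1\psi_i^h$. For fixed $i$, (2.3) shows that $\psi_i^h$ is uniformly bounded. Then (2.2) shows that its values at neighbouring interior points differ by $O(h)$. The Arzelà–Ascoli theorem and a diagonal argument give locally uniform limits $\psi_i$. These are orthonormal because the $\psi_i^h$ are bounded and $\partial\Omega$ has area zero.

The left side of the assertion equals the displayed series with $\psi_i^h,\tau_i^h$ in place of $\psi_i,\tau_i$. By (4.1),
$$\sum_{\tau_i^h>\tau}\psi_i^h(x)^2(\tau_i^h)^{-2}\le C/\tau+Ch^2$$
for interior $x$ and $\tau\ge1$. So we may pass to the limit term by term. ∎

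The next two lemmas construct the controllers. Fix a half-plane $\Pi=\{\operatorname{Re}p\ge-a\}$ with $a>0$. A *controller* is a real rational function that is bounded at infinity and has only simple real poles, one of which is $0$. Equivalently,
$$\alpha(p)=a_0+\frac{a_1}p-\sum_k\frac{m_kp}{p-d_k},\tag{4.2}$$
where all constants are real, $a_1,m_k,d_k\neq0$, and the $d_k$ are distinct.

**LEMMA 4.3.** *Let $E$ be meromorphic near $\Pi$ and real on the real axis. Suppose that its poles in $\Pi$ are simple and belong to a finite set $\mathcal P\subset\Pi\cap\mathbb R$ with $0\notin\mathcal P$. Suppose also that $\operatorname{Re}E\to-\infty$ and $E=o(|p|)$ as $p\to\infty$ in $\Pi$. Then there is a controller $\alpha$ with no pole in $\mathcal P$ such that $\alpha+E$ has no zero in $\Pi$.*

PROOF. Subtract from $E$ its principal parts in $\Pi$ and a large real constant. This gives a holomorphic function $E_0$ with $\operatorname{Re}E_0\le-1$ on $\Pi$. Consider
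$$\Phi(p)=E_0(p)\,\exp\Psi\Big(\frac1{p+a+1}\Big)\prod_{d\in\mathcal D}\frac{p+a+1}{p-d},$$
where $\Psi$ is a real polynomial with $\Psi(0)=0$ and $\mathcal D\subset\Pi\cap\mathbb R$ is finite.

Start with $\mathcal D$ consisting of $0$ and the poles of $E$ in $\Pi$, and go through these poles of $E$ from right to left. Whenever the residues of $\Phi$ and $E$ have opposite signs, add to $\mathcal D$ a point outside $\mathcal P$ immediately to the right of that pole. This corrects the sign and preserves the signs already treated. Then choose $\Psi$ by interpolation so that the residues are equal.

We have $|\Phi|\ge c_*>0$ on $\Pi$. The poles of $\Phi-E$ in $\Pi$ are simple and real, include $0$, and avoid $\mathcal P$. Since $\Phi=E_0(1+O(1/p))$, the function $\Phi-E$ has a finite limit at infinity. After its principal parts are removed, it is holomorphic inside $\Pi$ and continuous on $\Pi\cup\{\infty\}$.

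Such a function is a uniform limit of polynomials in $1/(p+a+1)$, since this variable maps $\Pi\cup\{\infty\}$ onto a disc. By symmetry the polynomials can be taken real. Each power of $1/(p+a+1)$ is a uniform limit of divided differences of $1/(p-d)$ at distinct real points $d$ near $-a-1$. Restoring the principal parts, we obtain a controller with $|\alpha+E-\Phi|<c_*$ on $\Pi$. ∎

**LEMMA 4.4.** *Let $\Gamma$ be a symmetric $J\times J$ matrix function, meromorphic near $\Pi$ and real on the real axis. Suppose that its poles in $\Pi$ form a finite set $\mathcal P\subset\mathbb R\setminus\{0\}$, are simple, and have positive semidefinite residues. Suppose that, as $p\to\infty$ in $\Pi$,*
$$\Gamma_{jk}(p)=-\tfrac2\pi\delta_{jk}\log|p|+O(1).\tag{4.3}$$
*Then there are controllers $\alpha_1,\dots,\alpha_J$ with no poles in $\mathcal P$ such that $\det(\operatorname{diag}(\alpha_j)+\Gamma)$ has no zero in $\Pi$. Its pole order at a point of $\mathcal P$ equals the rank of the residue of $\Gamma$. Its pole order at any other point of $\Pi$ equals the number of $\alpha_j$ having a pole there.*

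PROOF. We use induction on $J$, the case $J=0$ being trivial. Choose $\alpha_1,\dots,\alpha_{J-1}$ for the leading submatrix, always avoiding the whole set $\mathcal P$, and let $D'$ be the resulting determinant. Let $D''$ be the determinant of order $J$ with $\alpha_J=0$, and put $E=D''/D'$. The determinant in the lemma is then $D'(\alpha_J+E)$.

Outside $\mathcal P$ the pole order of $D''$ is at most that of $D'$, so $E$ is holomorphic there. At $p_*\in\mathcal P$, let $\mathcal R$ be the residue of $\Gamma$ and $\mathcal R'$ its leading submatrix of order $J-1$. The determinant of a matrix with a simple pole has pole order at most the rank of the residue. So $E$ is holomorphic at $p_*$ if $\mathcal R$ and $\mathcal R'$ have equal ranks.

Otherwise, since $\mathcal R$ is semidefinite, a constant unit triangular congruence turns it into $\operatorname{diag}(\mathcal R',\varrho)$ with $\varrho>0$. This changes neither $D'$ nor $D''$. Hence $D''-\varrho D'/(p-p_*)$ has pole order at most $\operatorname{rank}\mathcal R'$, and $E$ has a simple pole at $p_*$.

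Finally, $E$ is a Schur complement, so (4.3) gives $E=\Gamma_{JJ}+o(1)$ at infinity. Lemma 4.3 supplies $\alpha_J$. ∎

The last lemma will show that the cells create no harmful eigenvalues away from $\lambda=1$. For $z=e^{-2t}$ with $\operatorname{Re}t>0$, put
$$F_k=e^{(k-1)t}G^\infty_{\cosh t}(k\mathbf e),\qquad V_k=F_{k+1}-\tfrac14F_k,$$
$$\Delta(z)=V_0-V_1-\frac{1-z}{2z}\,(V_0^2-V_1V_{-1}).$$
Thus $\Delta$ is the determinant of the diagonal block (3.2) for the whole lattice when $r=2$, $b=1$ and $\sigma=\infty$.

**LEMMA 4.5.** *The function $\Delta(z)/z$ extends continuously to $\{|z|\le1,\ z\ne-1\}$ and has no zero in the disc $\mathbb D_*=\{|z-\frac13|\le\frac23\}$.*

PROOF. Put
$$\kappa=\sum_{k\ge1}c_k^2z^{2k-2},\qquad\beta=\sum_{k\ge1}\frac{c_k^2z^{2k}}{k+1}.$$
The difference equation at $0$ and at $\mathbf e$ gives
$$G^\infty_\zeta(\mathbf e)=\zeta G_\zeta^\infty(0)-1,\qquad G_\zeta^\infty(2\mathbf e)=4\zeta G_\zeta^\infty(\mathbf e)-G_\zeta^\infty(0)-2G_\zeta^\infty((1,1)).$$
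Using Lemma 2.3 and $2c_kc_{k+1}=c_k^2\big(2-\frac1{k+1}\big)$, we get
$$F_0=2z(1+z^2\kappa),\quad F_1=z+z^2(1+z)\kappa,\quad F_{-1}=zF_1,\quad F_2=2z\big[\beta+(1+z-z^2)\kappa\big].\tag{4.4}$$
With $\vartheta=z(1-z)\kappa$, substitution yields
$$\begin{aligned}32\Delta/z={}&12+4z+(1-8\beta)\,z\,[9-z-(7-z)\vartheta]\\&-(56+87z-9z^2)\vartheta+(40+65z-9z^2)\vartheta^2.\end{aligned}$$

Now let
$$\chi=4\sum_{k\ge1}(c_k^2-c_{k+1}^2)z^{2k},\qquad\varpi=\sum_{k\ge1}\frac{c_k^2z^{2k}}{(k+1)^2}.$$
Both series have positive coefficients. We have $\chi(1)=1$, and $c_k^2\le1/(\pi k)$ gives $\varpi(1)\le(2-\pi^2/6)/\pi<1/8$. So $|\chi|\le|z|^2$ and $|\varpi|\le|z|^2/8$ for $|z|\le1$. Moreover
$$\vartheta=\frac{z(1-\chi)}{4(1+z)},\qquad4\beta=\chi+\varpi.$$
Therefore
$$\begin{aligned}512(1+z)^2\Delta/z={}&192+368z+z^2(32-95z+15z^2)\\&-(64z-32z^2-30z^3-2z^4)\chi-(16z^2-17z^3+z^4)\chi^2\\&-2\varpi\big[144z+244z^2+88z^3-12z^4+(28z^2+24z^3-4z^4)\chi\big].\end{aligned}$$
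This proves the continuity. The terms after $192+368z$ have total modulus at most
$$(142+128+34+136)|z|^2=440|z|^2.$$

On $\partial\mathbb D_*$ we have $2\operatorname{Re}z=3|z|^2-1$. Hence $|192+368z|^2-560^2|z|^4$ is a concave function of $|z|^2\in[\frac19,1]$ there. It is nonnegative at both ends, which correspond to $z=-\frac13$ and $z=1$. Since $192+368z$ has no zero in $\mathbb D_*$, the maximum principle gives $560|z|^2\le|192+368z|$ on $\mathbb D_*$. The lemma follows. ∎

**THEOREM 4.6.** *Let $A$ be the five-point matrix of Definition 2.1, let $R>0$, and put*
$$r=\frac2{1+(4R+4)h},\qquad w=\frac r4.$$
*There are $K$ and $h_0>0$, depending only on $\Omega$ and $R$, with the following property. For every $h<h_0$ there is a real weight vector $l$ with at most $K$ nonzero components such that $\hat D$ is nonsingular and*

1. *$\rho(\hat{\mathcal L}_{rw})\le e^{-Rh}$;*
2. *$\|\hat{\mathcal L}_{rw}^{\,k}\|\le h^{-8}e^{-Rhk}$ for all $k\ge8\operatorname{diam}(\Omega)/h$.*

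PROOF. If the theorem were false, there would be a sequence $h_K\to0$ such that no vector with at most $K$ nonzero components works for $h=h_K$. It therefore suffices to show that every sequence $h\to0$ has a subsequence along which a fixed number of cells works. We start with the subsequence of Lemma 4.2.

*Step 1. Choice of the cells.* Put
$$T=4R,\qquad\gamma=T+4,\qquad\Pi=\{\operatorname{Re}p\ge-T-2\},\qquad\lambda=1+2hp,\qquad\nu=e^s,$$
with $|\operatorname{Im}s|\le\pi/2$. Then $\zeta=\cosh s+\gamma h\sinh s$. Locally uniformly in $p$,
$$(\zeta-1)/h^2\to\omega(p):=\tfrac12\big((p+\gamma)^2-\gamma^2\big).$$
For $|\lambda|\ge\frac12$ we also have $\zeta=\cosh(s+\gamma h)+O(h^2|\nu|)$. Since $|\sinh s|\ge c|\nu|\min(|s|,1)$, there is a constant $p_0$ such that
$$\zeta=\cosh t,\qquad|t-s-\gamma h|\le h/2\qquad(|p|\ge p_0,\ |\lambda|\ge\tfrac12).\tag{4.5}$$
We take $p_0$ so large that $|t|$ is comparable to $h|p|$ whenever $|p|\ge p_0$ and $|\lambda-1|\le\frac12$.

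The equation $\omega(p)=-\tau_i$ can have a solution in $\Pi$ only if $\tau_i<\gamma^2/2$. Such a solution is unique, simple and negative, and $\omega'>0$ there. The finitely many $\psi_i$ with $\tau_i<\gamma^2/2$ are linearly independent. Choose distinct points $\xi_1,\dots,\xi_J\in\Omega$, with $J\ge1$, on which they remain independent. Choose grid points $x^j$ with $hx^j\to\xi_j$, and take $\delta$ small enough for these points.

By (2.1) we may assume that $G_1(x^j,x^k)$ converges for $j\ne k$. Lemma 4.2 then defines the meromorphic matrix
$$\Gamma_{jk}(p)=\lim\big[G_\zeta(x^j,x^k)-\delta_{jk}G_1(x^j,x^j)\big].$$
Its poles in $\Pi$ are the solutions of $\omega(p)=-\tau_i$. Each residue is positive semidefinite, with rank equal to the multiplicity of $\tau_i$. For fixed $p\in\Pi$ with $|p|\ge p_0$, (4.5) gives $\operatorname{Re}t\ge h$. Lemma 4.1 and (2.1) therefore give (4.3).

Let $\alpha_1,\dots,\alpha_J$ be the controllers of Lemma 4.4. For each $j$, write $\alpha_j$ in the form (4.2) and place the following cells.

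- At $x^j$, place a *principal cell* of type $(a_0-G_1(x^j,x^j),\ a_1)$.
- For the $k$th term of the sum, $k=1,2,\dots$, let $y=x^j+k\lceil h^{-1/2}\rceil\mathbf e$ and $\Lambda_y=G_1(x^j,y)=\Lambda/\pi+O(1)$. At $y$, place an *auxiliary cell* of type $(\Lambda_y^2/m_k,\ -\Lambda_y^2d_k/m_k)$.

The number $N$ of cells is independent of $h$. By (3.4), every cell satisfies
$$b=1+O(1/\Lambda),\qquad|q|\ge c\Lambda^{-2},\qquad c/h\le|\sigma|\le C\Lambda/h.\tag{4.6}$$
In particular $\hat D$ is nonsingular.

Choose $T'\in[T,T+1]$ so that $-T'$ is not a pole of $\Gamma$ or of any $\alpha_j$. Let
$$\mathcal U=\{\lambda:|\lambda+1|\ge2(1-T'h)\},\qquad\mathcal C=\partial\mathcal U.$$
In Steps 2–5 we prove that
$$\begin{gathered}\hat{\mathcal L}_{rr}\text{ has no eigenvalue in }\mathcal U,\\ \|G_\zeta\|\le Ch^{-2}\quad\text{and}\quad\|H^{-1}\|\le C\Lambda^3\quad\text{on }\mathcal C.\end{gathered}\tag{4.7}$$

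The parallelogram law gives
$$|\lambda|^2\ge2(1-T'h)^2-1+\tfrac12|\lambda-1|^2\qquad(\lambda\in\mathcal U),\tag{4.8}$$
with equality on $\mathcal C$. Since $\operatorname{Re}s=\frac14\log|\lambda|^2$, (4.5) implies
$$\operatorname{Re}t\ge h+c\min(|\lambda-1|^2,1)\qquad(\lambda\in\mathcal U,\ |p|\ge p_0).\tag{4.9}$$
For these $\lambda$, (2.4) shows that $G_\zeta$ exists and that $\|G_\zeta\|\le Ch^{-2}$.

*Step 2. The range $\lambda\in\mathcal U$, $|\lambda-1|\ge\Lambda^{-10}$.* Here $\operatorname{Re}t\ge c\Lambda^{-20}$ and $z=e^{-2t}=(1+O(h))/\lambda$. Since $\mathbb D_*=\{|1+z|\ge2|z|\}$, the point $z$ lies within $O(h)$ of $\mathbb D_*$. Lemma 4.5 gives $|\Delta(z)/z|\ge c$. By (4.4) and $|z|\le1-c\Lambda^{-20}$, each $F_k$ is $O(|z|\log\Lambda)$.

Only the terms of (2.4) with $k\ge\frac12h^{-1/2}$ connect different cells or distinguish $G_\zeta$ from $G_\zeta^\infty$ within a cell. Their sum is $O(h|z|^2)$. Hence
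$$V_{ij}=\delta_{xy}V_{i-j}+O(h\Lambda|z|),\qquad\varepsilon=\frac{1-z}{2z}+O\Big(\frac h{|z|}\Big),\qquad\frac1{\sigma\varepsilon}=O(h\Lambda^{10}|z|).$$

Divide the first row of each cell in $H$ by $z$. The off-diagonal blocks are then $O(h\Lambda)$. The diagonal blocks have entries $O(\log\Lambda)$ and, by (4.6), determinants $\Delta(z)/z+o(1)$. So $H$ is invertible, and $\|H^{-1}\|\le C\log\Lambda$ on this part of $\mathcal C$. By (3.3), $\lambda$ is not an eigenvalue.

*Step 3. Reduction of $H$ near $\lambda=1$.* Suppose that either

- (a) $\lambda\in\mathcal U$, $|p|\ge p_0$ and $|\lambda-1|\le\Lambda^{-10}$; or
- (b) $p$ lies in a fixed compact subset of $\Pi$ that avoids $0$ and the poles of $\Gamma$.

In case (a), Lemma 4.1 and (4.9) give, for interior $y$,
$$|1-\zeta|\,\|G_\zeta\mathbf 1_y\|\le C(\Lambda|t|)^{1/2}\le C\Lambda^{-9/2}.$$
In case (b) we have $|\zeta-\mu_i|\ge c(1-\mu_i)$ for all $i$. So $\|G_\zeta\|\le Ch^{-2}$, and (2.3) gives $|1-\zeta|\,\|G_\zeta\mathbf 1_y\|\le Ch$.

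Now use $G_\zeta-G_1=(1-\zeta)G_1G_\zeta$ together with (2.2) and (2.3). In both cases, for cells at $x,y$ and $0\le i,j\le2$, we obtain
$$G_\zeta(x+i\mathbf e,y+j\mathbf e)=G_\zeta(x,y)-\delta_{xy}\mathfrak a((i-j)\mathbf e)+O(\Lambda^{-4}).$$
Also $G_\zeta(x,y)=O(\Lambda)$. In case (a) this is Lemma 4.1, and in case (b) we have $G_\zeta(x,y)=G_1(x,y)+O(1)$. Since $\nu=1+O(\Lambda^{-10})$, it follows that
$$V_{00}-bV_{10}=-\eta F_{00}+(1+b\eta)F_{10}-bF_{20}=qG_\zeta(x,y)+\delta_{xy}g+O(\Lambda^{-4}).$$

The second row of each cell in $H$ is a coordinate vector plus $O(\Lambda^{-9})$. Eliminate these rows and the corresponding columns by a Schur complement, and divide each remaining row by its $q$. By (3.5) and (4.6), the result has entries
$$G_\zeta(x,y)+\delta_{xy}(u+v/p)+O(\Lambda^{-2}).$$
Finally, divide the row and the column of each auxiliary cell $y$ by $\Lambda_y$. Up to uniform errors $o(1)$, the resulting $N\times N$ matrix $H'$ has the following entries.

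| Pair of cells | Entry of $H'$ |
|---|---|
| principal $x^j$, principal $x^k$ | $G_\zeta(x^j,x^k)+\delta_{jk}\big(a_0+a_1/p-G_1(x^j,x^j)\big)$ |
| principal $x^j$, auxiliary $y$ (either order) | $G_\zeta(x^j,y)/\Lambda_y$ |
| auxiliary $y$, auxiliary $y'$ | $\delta_{yy'}(p-d)/(mp)$ |

Here $a_0,a_1,m,d$ are the constants of the cell concerned. The operations just performed show that
$$\det H=C_h(1+o(1))\det H',\qquad\|H^{-1}\|\le C\Lambda^3(1+\|H'^{-1}\|),\tag{4.10}$$
where $C_h\ne0$ does not depend on $p$.

*Step 4. Large $p$ in case (a).* By Lemma 4.1 and (2.1), the principal diagonal entries of $H'$ are $-\frac2\pi\log|p|+O(1)$, and all other entries are $O(1)$. The auxiliary block has a bounded inverse for large $|p|$. Its Schur complement is $-\frac2\pi\log|p|\,I+O(1)$. Hence there is a constant $p_1\ge p_0$ such that $\|H'^{-1}\|\le C$ for $|p|\ge p_1$. This proves (4.7) in this range.

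*Step 5. The range $|p|\le p_1$.* In case (b), $G_\zeta(x^j,y)/\Lambda_y$ tends to $1$ if $y$ is attached to $x^j$, and to $0$ otherwise. So $H'$ converges. Eliminating the auxiliary cells from its limit leaves exactly $\operatorname{diag}(\alpha_j)+\Gamma$.

Consider
$$f_h(p)=C_h^{-1}p^N\det H\prod_{\tau_i<\gamma^2/2}\frac{\zeta-\mu_i}{h^2}.$$
By (3.3), on $\Pi\cap\{|p|\le2p_1\}$ this is $\det(\lambda I-\hat{\mathcal L}_{rr})$ times a holomorphic function without zeros. Away from finitely many points, $f_h$ converges locally uniformly to
$$f(p)=p^J\prod_{\rm auxiliary}\frac{p-d}m\prod_{\tau_i<\gamma^2/2}(\omega(p)+\tau_i)\cdot\det(\operatorname{diag}(\alpha_j)+\Gamma).$$
By Lemma 4.4, the zeros of the factors in front cancel the poles of the determinant exactly. Thus $f$ is holomorphic and has no zero in $\Pi$.

By the maximum principle, the convergence is uniform on $\{\operatorname{Re}p\ge-T-\frac32,\ |p|\le p_1\}$. Hence $f_h$ has no zero there for small $h$. This set contains every $p$ with $|p|\le p_1$ and $\lambda\in\mathcal U$.

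On the corresponding part of $\mathcal C$ we have $\operatorname{Re}p=-T'+O(h)$. There $p$ stays away from the poles of $\Gamma$ and of the $\alpha_j$, and the limit of $H'$ is invertible. Step 3 gives the two norm bounds, and (4.7) is proved.

*Step 6. Powers of the iteration matrix.* On $\mathcal C$ we have $\frac12\le|\lambda|\le3$ and $|\varepsilon|\ge ch$. Write $\|Y\|_\Theta=\|\Theta^{-1}Y\Theta\|$, restricting $\Theta$ to the cell indices in the case of $X$. From Section 3, (4.6) and (4.7),
$$\|Z^{-1}\|_\Theta\le Ch^{-2},\quad\|\hat M\|_\Theta\le C\Lambda h^{-1},\quad\|Q\|_\Theta\le C\Lambda h^{-3},\quad\|X^{-1}\|_\Theta\le C\Lambda^3h^{-1}.$$
After a permutation, $Q$ is block triangular with diagonal blocks $X$ and $I$. Hence $\|Q^{-1}\|_\Theta\le C\Lambda^4h^{-4}$, and (3.1) gives
$$\|(\lambda I-\hat{\mathcal L}_{rr})^{-1}\|_\Theta\le C\Lambda^5h^{-7}.$$

Equality in (4.8) gives $|\operatorname{Re}s|\le|\lambda-1|^2/8+2T'h$. The values of $x_1+x_2$ on $\Omega_h$ differ by at most $2\operatorname{diam}(\Omega)/h$. Therefore
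$$\|(\lambda I-\hat{\mathcal L}_{rr})^{-1}\|\le C\Lambda^5h^{-7}\exp\frac{\operatorname{diam}(\Omega)\,|\lambda-1|^2}{4h}\qquad(\lambda\in\mathcal C).\tag{4.11}$$
On $\mathcal C$ we also have
$$\Big|\frac{3+\lambda}4\Big|^2=\frac{1+(1-T'h)^2}2-\frac{|\lambda-1|^2}{16}\le\exp\Big(-2Rh-\frac{|\lambda-1|^2}{16}\Big).\tag{4.12}$$

Since $w=r/4$, we have $\hat{\mathcal L}_{rw}=(3I+\hat{\mathcal L}_{rr})/4$. By (4.7),
$$\hat{\mathcal L}_{rw}^{\,k}=\frac1{2\pi i}\oint_{\mathcal C}\Big(\frac{3+\lambda}4\Big)^k(\lambda I-\hat{\mathcal L}_{rr})^{-1}\,d\lambda.$$
For $k\ge8\operatorname{diam}(\Omega)/h$, the factor $\exp(-k|\lambda-1|^2/32)$ from (4.12) absorbs the exponential in (4.11). Thus $\|\hat{\mathcal L}_{rw}^{\,k}\|\le C\Lambda^5h^{-7}e^{-Rhk}$. This gives (2) for small $h$, and (1) follows on taking $k$th roots. ∎

For comparison we record two lower bounds. The first is a consequence of Young's theory [18, 6], and the second is the usual locality argument.

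**THEOREM 4.7.** *Let $A$ be as in Definition 2.1. There are $c,C>0$, depending only on $\Omega$, such that for small $h$ and all real $r,w$:*

1. *$\rho(\mathcal L_{rw})\ge1-Ch$;*
2. *$\|\hat{\mathcal L}_{rw}^{\,k}\|\ge c$ for $k\le c/h$, for every $l$ with $\hat D$ nonsingular.*

PROOF. (1) The matrix $A$ is consistently ordered. Hence, for each eigenvalue $\mu$ of $B$, both roots $\lambda_\pm$ of
$$(\lambda+w-1)^2=w\mu^2(r\lambda+w-r)$$
are eigenvalues of $\mathcal L_{rw}$. They satisfy $(1-\lambda_+)(1-\lambda_-)=w^2(1-\mu^2)$. Suppose that $\rho=\rho(\mathcal L_{rw})<1$. Since $\operatorname{tr}B^2\le n/4$, some $\mu$ has $\mu^2\le1/4$, and so $w^2\le16/3$. Taking $\mu=\mu_1$ now gives $(1-\rho)^2\le\frac{16}3(1-\mu_1^2)\le Ch^2$.

(2) For small $h$ we have $a_{n1}=0$. Suppose that the residual vanishes on all grid rows up to row $j$. By (1.3), the next correction vanishes up to row $j-1$, so the next residual vanishes up to row $j-2$.

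Take the initial error $G_1\mathbf 1_y$ with $y$ interior. After $k$ steps it is unchanged on the rows up to $y_2-2k$. Its norm is at most $C/h$, and by (2.1) it is at least $1$ on a disc $|x-y|\le c'/h$. For $k\le c'/(4h)$, at least $c/h^2$ points of this disc are unchanged. ∎

**COROLLARY 4.8.** *Let $A$ be as in Definition 2.1, and let $K(h)\to\infty$ as $h\to0$, however slowly. There are parameters $r,w$ and real weights, at most $K(h)$ of them nonzero, such that*
$$\frac{-\log\rho(\hat{\mathcal L}_{rw})}{-\log\inf_{r',w'}\rho(\mathcal L_{r'w'})}\longrightarrow\infty.$$
*For each fixed $m>0$, this method reduces every initial error by the factor $h^m$ in $o(h^{-1}\log h^{-1})$ steps of exact arithmetic. Every method (1.2) needs at least $cm\,h^{-1}\log h^{-1}$ steps for this.*

PROOF. In Theorem 4.6 let $R=R(h)\to\infty$ so slowly that $h<h_0$ and $K\le K(h)$. Then any
$$k\ge h^{-1}\max\{8\operatorname{diam}\Omega,\ (m+8)\Lambda/R\}$$
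suffices. The comparisons follow from Theorem 4.7(1) and $\|\mathcal L_{rw}^k\|\ge\rho(\mathcal L_{rw})^k$. ∎

REMARK 1. Once the weights are known, the work in Corollary 4.8 is $o(n^{3/2}\log n)$ operations, whereas optimal SOR needs at least a constant times $n^{3/2}\log n$. By Theorem 4.7(2), no weights can remove an initial phase of order $1/h$ steps.

REMARK 2. For our matrix, the hypotheses of [16, Theorem 4.4] restrict the superdiagonal weights to $0<l_i<16$ and the parameters to $0\le r\le w\le1$. In Theorem 4.6 half of the nonzero weights tend to $4$, the others have modulus at least $c/h$, and $(r,w)\to(2,\frac12)$.

## 5. An example

Let $\Omega$ be the unit square, with $1/h$ an integer. Optimal SOR has spectral radius $(1-\sin\pi h)/(1+\sin\pi h)$ [18], so its rate is asymptotic to $2\pi h$. Theorem 4.6 with $R=21\pi$ therefore gives a rate more than ten times that of optimal SOR on all sufficiently fine grids, with a bounded number of nonzero weights.

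Here the numbers $\tau_i$ are $\pi^2(j^2+k^2)/4$ with $j,k\ge1$. The poles that the controllers remove are
$$p_{jk}=-\gamma+\sqrt{\gamma^2-\tfrac12\pi^2(j^2+k^2)},\qquad\tfrac12\pi^2(j^2+k^2)\le\gamma^2-4.$$
Without the weights, the same $r$ and $w$ would leave the eigenvalue $1+\frac12hp_{11}+o(h)$. For large $\gamma=4R+4$ this limits the rate to about $\pi^2h/(4\gamma)$, far below that of optimal SOR. The acceleration is thus due to the weights.

## 6. Conclusion

For the naturally ordered five-point Dirichlet problem, the optimum rate of the AOR method with the weighted preconditioner $I+\hat S$ is not $O(h)$. On fine grids, a bounded number of weights improves on optimal SOR by any prescribed factor. This holds both for the asymptotic rate and for the number of steps needed to reduce the error by a fixed power of $h$.

The proof gives no explicit bounds for $K$ or $h_0$, and it does not address rounding errors or the cost of finding the weights. We also leave open the exact order of the optimum rate, and whether the same gain is possible with $r=w$.
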